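# Parameter-Estimation-Based Learning for Feedforward Neural Networks: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the theorem of Alessandri, Maggiore and Sanguineti that bounds the weight error of sliding-window learning. The conditions, the admissible initial errors and the bounding sequence keep their original constants. One inner-product inequality and one evaluation of the cost yield the error recursion, and a change of variable settles its convergence. The robustness theorem follows by enlarging the noise bound.

## 1. Introduction

The weights of a feedforward network can be viewed as the constant state of a system whose measurements are the training data. This view underlies training by the extended Kalman filter [1]. Building on the observer of [2], Alessandri, Maggiore and Sanguineti [3] proposed a sliding-window algorithm and stated that its error is dominated by an explicit quadratic recursion. They refer to the report [4] for the proof, and a journal treatment appeared in [5]. The related state estimation problem is studied in [6]. A recent analysis [7] concerns ReLU networks and a different update, restricted to an observable subspace.

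This paper proves the main result of [3], its Theorem 1, by working on two line segments. On the segment from the prediction to the true weights, a single evaluation of the cost shows that no minimizer is far away. On the segment from the true weights to a minimizer, the sign of a single derivative then gives the recursion. No matrix inverse, Hessian or implicit function theorem is needed, and the minimizer need not be unique or depend continuously on the data.

Two ingredients are borrowed. Comparing the optimal cost with that of a feasible point is standard in moving-horizon estimation (see, e.g., [8]). Projecting a chord on an intermediate tangent comes from the classical proof of Schur's comparison theorem [9, Section 5]. The general idea of controlling nonlinear least squares through the size and curvature of paths is Chavent's [10]. No result of these works is assumed below. I have not been able to consult the proofs in [4]–[6], and so make no line-by-line comparison with them.

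## 2. The learning algorithm and its error bounds

Let $\gamma(w,u)\in\mathbb R^p$ be the output of a network with one hidden layer of hyperbolic tangent units, a linear output layer, weights $w\in\mathbb R^n$ and input $u$. The data satisfy

$$y_t=\gamma(w,u_t)+\eta_t,\qquad t=0,1,\ldots, \tag{1}$$

where $w$, $u_t$ and $\eta_t$ lie in compact sets $W$, $U$ and $K$. Fix $\mu>0$. For $t\ge N$, the estimate $\hat w_t$ is any minimizer of

$$J_t(v)=\mu\|v-\bar w_t\|^2+\sum_{i=t-N}^t\|y_i-\gamma(v,u_i)\|^2. \tag{2}$$

The first prediction $\bar w_N$ is given, and $\bar w_t=\hat w_{t-1}$ afterwards. The error is $\hat e_t=w-\hat w_t$. The hypotheses of [3] are as follows.

**Assumption A.** Some compact set contains $W$ and all minimizers of the costs $J_t$. Its closed convex hull is denoted by $\mathcal W$.

**Assumption B.** For every window of inputs, the map $H_t(v)=\operatorname{col}[\gamma(v,u_i),\ i=t-N,\ldots,t]$ is an injective immersion on $\mathcal W$.

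Let $D_t$ be the Jacobian of $H_t$. Let $\delta>0$ and $\Delta$ be its least and greatest singular values over $\mathcal W$ and all windows. Let $k>0$ be a Lipschitz constant of $\partial\gamma/\partial w$ on $\mathcal W$, uniform in $u$, and put $\bar k=k\sqrt{N+1}$. Let $r$ bound the norm of the noise in a window. Thus, for $v,v'\in\mathcal W$ and $a\in\mathbb R^n$,

$$\begin{gathered}
\delta\|a\|\le\|D_t(v)a\|\le\Delta\|a\|,\qquad
\|D_t(v)-D_t(v')\|\le\bar k\|v-v'\|,\\
\|\operatorname{col}(\eta_{t-N},\ldots,\eta_t)\|\le r .
\end{gathered}\tag{H}$$

Define

$$s=\mu+\delta^2,\qquad z(\xi)=\frac{\mu\xi+\Delta r}{s},\qquad F(\xi)=z(\xi)+\frac{2\bar k\Delta}{s}\,z(\xi)^2 .$$

Expanding gives

$$s^3F(\xi)=2\Delta\bar k\mu^2\xi^2+(\mu s^2+4\bar k\Delta^2\mu r)\,\xi+2\bar k\Delta^3r^2+\Delta rs^2 .$$

Hence the second-order equation of [3] is $F(\xi)=\xi$, and its bounding system is $\xi_t=F(\xi_{t-1})$.

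**Theorem 1** ([3]). *Let Assumptions A and B hold or, more generally, let* (H) *hold for all $t\ge N$ on a convex set $\mathcal W$ containing $w$ and the estimates. If*

$$(\delta^4-8\bar k\Delta^2r)\,\mu+\delta^6>0, \tag{3}$$

*then $F(\xi)=\xi$ has two roots $0\le\xi^-<\xi^+$, both positive when $r>0$. Suppose also that*

$$\mu^2+2(\delta^2-\bar k\Delta\xi^+)\,\mu+\delta^4-2\bar k\Delta^2r>0. \tag{4}$$

*Then, whenever $\|\hat e_N\|<\xi^+$, the sequence $\xi_N=\|\hat e_N\|$, $\xi_t=F(\xi_{t-1})$ satisfies*

$$\|\hat e_t\|\le\xi_t\quad(t\ge N),\qquad \limsup_{t\to\infty}\|\hat e_t\|\le\lim_{t\to\infty}\xi_t=\xi^- .$$

Two notations of [3] have been interpreted. The norm in its definition of $\delta$ is read as $\|\cdot\|_{\min}$, the least singular value. Its limit of $\|\hat e_t\|$ is read as an upper limit, since noisy errors need not converge.

The more general hypothesis matters. A window of identical inputs has a Jacobian of rank at most $p<n$, so the rank condition should be imposed only on the windows that occur, as (H) permits. Injectivity is not needed.

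The next statement allows inexact minimization.

**Theorem 2** (cf. [3]). *Suppose the algorithm computes $\tilde w_t$ with $\|\tilde w_t-\hat w_t\|\le\varepsilon$ and predicts $\bar w_{t+1}=\tilde w_t$. Let* (H) *hold on a convex set containing $w$ and all $\hat w_t$ and $\tilde w_t$. Suppose* (3) *and* (4) *hold when $r$ is replaced throughout by $r_*=r+2s\varepsilon/\Delta$, and call the resulting roots $\xi_*^\pm$. If $\|w-\tilde w_N\|<\xi_*^+-\varepsilon$, then*

$$\limsup_{t\to\infty}\|w-\tilde w_t\|\le\xi_*^--\varepsilon .$$

On expansion, these conditions are (5) and (6) of [3]. The numbers $\xi_*^\pm-\varepsilon$ are the roots of the equation in its Theorem 2, once the printed terms $-\mu s^3$ and $\bar ks^2r$ are corrected to $-s^3$ and $\Delta s^2r$. These corrections make that equation agree with Theorem 1 at $\varepsilon=0$.

## 3. Proofs and conclusions

Multiply the weights by $\bar k/\delta$ and the outputs by $\bar k/\delta^2$, and replace $\mu$ by $\mu/\delta^2$. The cost and the left sides of (3) and (4) change by positive factors, while $\xi_t$ and $\xi^\pm$ scale like the weights. The constants $(\delta,\bar k,\Delta,r)$ become $(1,1,\Delta/\delta,\bar kr/\delta^2)$. We may therefore assume

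$$\delta=\bar k=1,\qquad \Delta\ge1,\qquad s=\mu+1 .$$

Consider one step and omit the time index. The cost is $J(v)=\mu\|v-\bar w\|^2+\|y-H(v)\|^2$, where $y=H(w)+\eta$ and $\|\eta\|\le r$.

**Lemma.** *Let $\bar w\in\mathcal W$, $\xi=\|\bar w-w\|$ and $x=\|\hat w-w\|$. If*

$$\mu\ge\tfrac12,\qquad r\le\tfrac23,\qquad \Delta\xi+r\le2, \tag{5}$$

*then $x\le F(\xi)$.*

*Proof.* We may assume $x>0$. Put

$$a=\frac{\hat w-w}{x},\qquad g(\tau)=D(w+\tau a)\,a,\qquad h=H(\hat w)-H(w)=\int_0^xg(\tau)\,d\tau .$$

By (H), $\|g\|\ge1$ and $g$ is 1-Lipschitz on $[0,x]$. Therefore

$$\langle g(\sigma),g(\tau)\rangle
=\frac{\|g(\sigma)\|^2+\|g(\tau)\|^2-\|g(\sigma)-g(\tau)\|^2}{2}
\ge\|g(\sigma)\|-\frac{(\sigma-\tau)^2}{2}.$$

Integrate over $\tau\in[0,x]$, first with $\sigma=x$ and then with $\sigma=x/2$. In the second case apply the Cauchy–Schwarz inequality and divide by $\|g(x/2)\|\ge1$. This gives

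$$\langle g(x),h\rangle\ge x-\frac{x^3}{6},\qquad \|h\|\ge x-\frac{x^3}{24}. \tag{6}$$

*One value of the cost.* Let $v$ be the point of the segment from $\bar w$ to $w$ at distance $\min(\xi,2/s)$ from $\bar w$. By (5) and $\Delta\ge1$,

$$\|y-H(v)\|\le r+\Delta\max\Big(0,\ \xi-\frac2s\Big)\le\max\Big(\frac23,\ 2-\frac2s\Big)=\frac{2\mu}{s}.$$

Hence $J(\hat w)\le J(v)\le\mu(2/s)^2+(2\mu/s)^2=4\mu/s$. By Cauchy–Schwarz,

$$\|\hat w-\bar w\|+\|y-H(\hat w)\|\le\sqrt{(1/\mu+1)\,J(\hat w)}\le2 .$$

The triangle inequality now gives $x+\|h\|\le2+\xi+r\le4$. So $x\le4$ and, by (6), $2x-x^3/24\le4$. This polynomial increases on $[0,4]$ and equals $4+\frac{13}{512}$ at $\frac94$. Thus $x<\frac94$.

*One derivative of the cost.* On $[0,x]$, the function $\tau\mapsto\frac12J(w+\tau a)$ is least at $x$, so its derivative there is nonpositive. With $z=z(\xi)$, (6) gives

$$0\ge\mu\langle a,\hat w-\bar w\rangle+\langle g(x),h-\eta\rangle
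\ge\mu(x-\xi)+x-\frac{x^3}{6}-\Delta r,$$

that is,

$$x\le z+\frac{x^3}{6s}. \tag{7}$$

Since $x<\frac94$ and $s\ge\frac32$, the last term is at most $\frac9{16}x$, so $x\le\frac{16}7z$. It follows that $x^3/6\le\frac38x^2\le\frac{96}{49}z^2\le2\Delta z^2$. Substituting in (7) gives $x\le F(\xi)$. $\square$

*Proof of Theorem 1.* Use the increasing affine change of variable $q=2\Delta z(\xi)/s$. Then

$$F(\xi)=\frac{s}{2\Delta}(q+q^2),\qquad
F(\xi)-\xi=\frac{s}{2\Delta\mu}\Big(\mu q^2-q+\frac{2\Delta^2r}{s}\Big). \tag{8}$$

Condition (3) reads $8\mu\Delta^2r<s$, which says that the last quadratic has positive discriminant. Its roots satisfy $0\le q^-<q^+$, with $q^->0$ when $r>0$. By the first formula in (8), the same holds for $\xi^\pm=F(\xi^\pm)$.

Condition (4) reads $2\Delta(\mu\xi^++\Delta r)<s^2$, that is, $q^+<1$. Hence $1/\mu=q^-+q^+<2$, and $r\le\Delta^2r<s/(8\mu)<3/8$. Moreover, (8) at $q=q^+$ gives

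$$\Delta\xi^++\Delta^2r=\frac s2(q+q^2)+\frac s2(q-\mu q^2)=\frac{(1+q)^2-(1-\mu q)^2}{2}<2 .$$

Thus (5) holds for every $\xi\in[0,\xi^+]$.

The function $F$ is increasing on $[0,\infty)$. By (8), $F(\xi)>\xi$ on $[0,\xi^-)$ and $F(\xi)<\xi$ on $(\xi^-,\xi^+)$. So the sequence $\xi_t$ stays in $[0,\xi^+)$ and tends monotonically to $\xi^-$. Finally, if $\|\hat e_{t-1}\|\le\xi_{t-1}$, the Lemma gives

$$\|\hat e_t\|\le F(\|\hat e_{t-1}\|)\le F(\xi_{t-1})=\xi_t ,$$

and induction completes the proof. $\square$

*Proof of Theorem 2.* Let $F_*$ be $F$ with $r_*$ in place of $r$. This replacement adds $2\varepsilon$ to $z$, so $F+2\varepsilon\le F_*$ on $[0,\infty)$. As just shown, (5) holds on $[0,\xi_*^+]$ with $r_*$, and hence with $r$. Put $b_t=\|w-\tilde w_t\|+\varepsilon$. If $b_{t-1}<\xi_*^+$, the Lemma gives

$$b_t\le F(\|w-\tilde w_{t-1}\|)+2\varepsilon\le F_*(b_{t-1}).$$

So $b_t$ is dominated by the iterates of $F_*$ starting at $b_N$, which tend to $\xi_*^-$. $\square$

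In Theorem 1 the initial condition governs the bound $\|\hat e_t\|\le\xi_t$ as well as the limit. Indeed, for large errors the one-step inequality does not follow from (H), (3) and (4). Take $H(v)=(\cos v,\sin v)$ on $[0,3\pi/2]$, with $w=0$, $\mu=2/\pi$, $r=0.31$ and zero actual noise. Then $\delta=\Delta=\bar k=1$, condition (3) holds, and $q^+<0.94$ gives (4). For $\bar w=\pi$ the cost is minimized at $\pi/2$ and at $3\pi/2$, whereas $F(\pi)<4<3\pi/2$.

In summary, the error recursion of [3] is a consequence of the first-order inequality (7). That inequality also has large solutions, and conditions (3) and (4) allow them to be excluded by evaluating the cost at one point.

## References

[1] S. Singhal and L. Wu, "Training multilayer perceptrons with the extended Kalman algorithm", in *Advances in Neural Information Processing Systems 1*, 1989, pp. 133–140.

[2] A. Alessandri, M. Maggiore, T. Parisini, and R. Zoppoli, "Neural approximators for nonlinear sliding-window state observers", in *Proceedings of the 35th IEEE Conference on Decision and Control*, 1996, pp. 1461–1463.

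[3] A. Alessandri, M. Maggiore, and M. Sanguineti, "Parameter-estimation-based learning for feedforward neural networks: convergence and robustness analysis", in *Proceedings of ESANN*, 1998, pp. 285–290.

[4] A. Alessandri, M. Maggiore, and M. Sanguineti, "A new learning algorithm with bounded error for feedforward neural networks", Tech. Rep. 97/1, DIST, University of Genoa, 1997.

[5] A. Alessandri, M. Sanguineti, and M. Maggiore, "Optimization-based learning with bounded error for feedforward neural networks", *IEEE Transactions on Neural Networks*, vol. 13, pp. 261–273, 2002.

[6] A. Alessandri, M. Baglietto, T. Parisini, and R. Zoppoli, "A neural state estimator with bounded errors for nonlinear systems", *IEEE Transactions on Automatic Control*, vol. 44, pp. 2028–2042, 1999.

[7] Y. Yang, V. G. Lopez, and M. A. Müller, "Local observability and moving horizon estimation-based training of feedforward neural networks", arXiv:2605.29013, 2026.

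[8] A. Alessandri, M. Baglietto, and G. Battistelli, "Moving-horizon state estimation for nonlinear discrete-time systems: new stability results and approximation schemes", *Automatica*, vol. 44, pp. 1753–1765, 2008.

[9] J. M. Sullivan, "Curves of finite total curvature", arXiv:math/0606007, 2006.

[10] G. Chavent, "Quasiconvex sets and size × curvature condition: application to nonlinear inversion", Research Report 1017, INRIA, 1989.
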